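\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Compositional Invariance under Coupled Convex Constraints:\\ From Cartesian Products to Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when invariance is compositional for safe sets that couple the subsystems. The safe sets are assembled from a library of convex constraints with adjustable thresholds. For each $k\ge2$, three properties of the library are shown to be equivalent. The first is that forward invariance under Lipschitz dynamics is decided by tangent cone tests on groups of $k$ coordinates. The second is that, for double integrators with arbitrary per-axis input limits, the maximal controlled invariant set is described by groups of $k$ coordinates, up to a finite factor on the limits. The third is that the constraints are preserved by a voter, a rule that merges $k+1$ points and overrules one outlier per coordinate. The factor can then be taken equal to $3$, for every size and topology of the network. For identical double integrators under spacing constraints, pairs give the maximal set exactly. For $N$ integrators of order three or more, ordering constraints already force a factor of at least $(N-1)/(k-1)$.
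\end{abstract}

\section{Introduction}

A set is forward invariant if no trajectory can leave it, and controlled invariant if a suitable input can keep the state in it. The largest controlled invariant set compatible with a safety requirement consists of exactly those states from which safety can be enforced~\cite{Blanchini,Aubin}. Computing this set on a grid has a cost exponential in the dimension. For a network, one therefore wants to know whether examining a few subsystems at a time is enough.

Assume-guarantee contracts give sufficient conditions of this kind~\cite{Saoud}. Cherkaoui Dekkaki et al.~\cite{Source} recently obtained an equivalence: a Cartesian product is robustly forward invariant if and only if each factor is, under the inputs produced by the neighboring factors. Their argument rests on a product formula for tangent cones, proved under a condition called tangential Lebesgue-density. It concerns a given set, and that set must be a product.

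Many safety requirements are not products. Vehicle spacings, line currents, communication ranges and shared capacities each involve several subsystems. A common practice is to impose one barrier condition per pair~\cite{Wang}, but two neighbors may then demand incompatible inputs from the same subsystem. Exact decompositions of reachable sets are known under structural conditions on the dynamics and the target~\cite{Chen}, and vehicles sharing a path have been treated through extremal trajectories~\cite{Colombo}. We are not aware of a characterization of the coupled constraints for which small groups suffice.

This paper gives one for convex constraints with adjustable thresholds. The main result, Theorem~\ref{thm:main}, shows that the existence of a \emph{voter} governs both verification and synthesis. With a voter, forward invariance under Lipschitz dynamics is equivalent to tangent cone tests on groups of $k$ coordinates. Moreover, for double integrators with per-axis input limits, if every such group can stay safe on its own, then the network can stay safe with three times these limits. Without a voter, the tests are not exact, and for some safe set no description by groups of $k$ coordinates is accurate within a finite factor, uniformly in the limits. Voters exist for all convex constraints on two scalar coordinates. They do not exist, for any $k$, for Euclidean range constraints in the plane.

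Two further results delimit the theorem. Theorem~\ref{thm:exact} removes the factor for identical double integrators under spacing constraints, and gives their maximal controlled invariant set in closed form on any graph. Theorem~\ref{thm:third} shows that the restriction to second order is essential: for an ordered chain of $N$ integrators of order at least three, the best factor achievable with pairs is exactly $N-1$.

The algebraic side of the argument has a long history. Voters are special near-unanimity operations. The link between such operations, projections and Helly-type properties is due to Baker and Pixley~\cite{BakerPixley} and, in constraint satisfaction, to~\cite{FederVardi,Jeavons}. For static difference constraints and convex binary constraints, see~\cite{Dechter,SamHaroud}. Our contribution is the equivalence with invariance properties, the size-independent factor, and the threshold in the order of the dynamics. The result also resembles the finiteness principles for smooth selection~\cite{FIL}. Those examine a few points of the domain at a time, with constants that depend on the dimension of the target, whereas we examine a few coordinates of the target.

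Section~\ref{sec:prelim} sets up the specifications and the local tests. Section~\ref{sec:voters} develops the geometry of voters. Section~\ref{sec:comp} proves the three theorems, and Section~\ref{sec:example} applies them to a platoon.

\paragraph*{\textbf{Notation}}
Absolute values and inequalities between vectors are componentwise, $s^+:=\max\{s,0\}$, and $\mathbf 1$ is the all-ones vector. The vectors $e_a$ form the canonical basis. A box is a product of compact intervals, possibly reduced to points. The distance $\dist$ is taken in the maximum norm. For a set $M$ of coordinates, $x_M$ is the restriction of $x$ to $M$, and $K_M:=\{x_M: x\in K\}$. Closure and interior are written $\cl$ and $\intt$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coupled specifications}

Fix integers $n\ge1$ and $k\ge2$. A network has $N$ subsystems, and subsystem $i$ carries a constrained variable $p_i\in\R^n$. Each of the $nN$ scalar coordinates is called an \emph{axis}, and $\A$ is the set of axes. A \emph{group} is a nonempty set of at most $k$ axes.

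\begin{definition}
A \emph{library} $\Gamma$ is a set of convex functions $g:(\R^n)^r\to\R$, where $r$ may depend on $g$. A \emph{specification} is a nonempty set $K\subseteq\R^\A$ defined by finitely many inequalities
\[
g(p_{i_1},\ldots,p_{i_r})\le b,\qquad g\in\Gamma,\ b\in\R.
\]
The number $N$, the thresholds $b$ and the indices, which may repeat, are arbitrary.
\end{definition}

The local safe set of a group $J$ is the projection $K_J$. It does not depend on the dynamics. Given $M\subseteq\A$, a point $z\in\R^M$ is \emph{locally admissible} if $z_J\in K_J$ for all groups $J\subseteq M$.

\subsection{Forward invariance and the local test}

Suppose that subsystem $i$ reads a set of axes $\Nb(i)$, which includes its own, and evolves according to
\begin{equation}\label{eq:net}
\dot p_i\in f_i(p_{\Nb(i)}),\qquad i=1,\ldots,N.
\end{equation}
Each $f_i$ is Lipschitz with nonempty compact values, which may account for disturbances. Write $F:=\prod_i f_i$. The contingent cone to a set $Z$ at $z\in Z$ is
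\[
T_Z(z):=\Big\{v:\liminf_{t\to0^+}\dist(z+tv,Z)/t=0\Big\}.
\]
By~\cite[Thm.~5.3.4]{Aubin}, a closed set $K$ is forward invariant for~\eqref{eq:net} if and only if
\begin{equation}\label{eq:nagumo}
F(p)\subseteq T_K(p)\quad\text{for all }p\in K.
\end{equation}

For a group $J$, let $\Nb(J)$ be the union of the sets $\Nb(i)$ over the subsystems that own an axis of $J$. The projection of $F(p)$ on $J$ depends only on $z=p_{\Nb(J)}$, and is denoted by $F_J(z)$.

\begin{definition}[Local test]
The set $K$ passes the \emph{local test} if $F_J(z)\subseteq T_{K_J}(z_J)$ for every group $J$ and every locally admissible $z\in\R^{\Nb(J)}$.
\end{definition}

This is the analogue for groups of condition (d) in~\cite[Thm.~4.1]{Source}. Following that paper, we call $Z$ \emph{tangentially Lebesgue-dense} if, for all $z\in Z$, $v\in T_Z(z)$ and $\varepsilon>0$, the set $\{t>0:\dist(z+tv,Z)<\varepsilon t\}$ has density one at $0^+$. Convex sets have this property, because $\dist(z+tv,Z)/t$ is then nondecreasing in $t$.

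\subsection{Controlled invariance}

For synthesis, we consider integrators of order $m$,
\begin{equation}\label{eq:int}
p^{(m)}(t)=u(t),\qquad |u(t)|\le\alpha,
\end{equation}
with measurable inputs and per-axis limits $\alpha\in\R^\A_{>0}$. The state is $x=(p,\dot p,\ldots,p^{(m-1)})$, and $x_J$ collects these derivatives for the axes in $J$.

Let $V_m(K,\alpha)$ be the set of initial states from which some input keeps $p(t)\in K$ for all $t\ge0$. It is the maximal controlled invariant subset of $\{x:p\in K\}$. Its local counterpart is
\[
L_m^k(K,\alpha):=\{x: x_J\in V_m(K_J,\alpha_J)\text{ for all groups }J\}.
\]
Each condition here involves at most $mk$ state variables. Projecting a safe trajectory gives $V_m(K,\alpha)\subseteq L^k_m(K,\alpha)$.

The negative results will cover every description by groups, in the following sense.

\begin{definition}
A set of states $S$ is \emph{$k$-local} if there are sets $S^J$ with $S=\{x:x_J\in S^J\text{ for all groups }J\}$.
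\end{definition}

Thus a state belongs to a $k$-local set $S$ as soon as, on each group, it agrees with some element of $S$.

\begin{remark}
A group meets at most $k$ subsystems, and $k$ subsystems own $nk$ axes. Whether sets are $k$-local for some fixed $k$ therefore does not depend on whether one counts axes or subsystems.
\end{remark}

\section{Voters and tangent cones}\label{sec:voters}

For $\xi=(\xi^0,\ldots,\xi^k)\in(\R^n)^{k+1}$, let $Q(\xi)\subset\R^n$ be the box that extends, in each coordinate, from the second smallest to the second largest of the $k+1$ values, counted with multiplicity. It is nonempty because $k\ge2$.

\begin{definition}[Voter]
A \emph{$k$-voter} is a map $\mu:(\R^n)^{k+1}\to\R^n$ with $\mu(\xi)\in Q(\xi)$ for all $\xi$. It \emph{preserves a set} $K\subseteq\R^\A$ if
\[
\big(\mu(y^0_i,\ldots,y^k_i)\big)_{i=1}^N\in K\quad\text{for all }y^0,\ldots,y^k\in K.
\]
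It \emph{preserves} $\Gamma$ if, for all $g\in\Gamma$ and all tuples $\xi_1,\ldots,\xi_r$,
\begin{equation}\label{eq:pres}
g\big(\mu(\xi_1),\ldots,\mu(\xi_r)\big)\le\max_{0\le l\le k}g(\xi_1^l,\ldots,\xi_r^l).
\end{equation}
\end{definition}

A voter that preserves $\Gamma$ preserves every specification. No continuity is required of $\mu$. The only $2$-voter is the coordinatewise median. For $k=2n$, at least one $\xi^l$ lies in $Q(\xi)$. Selecting it defines a voter that preserves every Cartesian product $\prod_iK_i$, so products are a special case of what follows.

A \emph{bound} is an inequality $p_a\le c$ or $p_a\ge c$ on a single axis $a$. The next lemma is the Baker--Pixley induction~\cite{BakerPixley}, applied to bounds.

\begin{lemma}\label{lem:helly}
Let $K\ne\emptyset$ be preserved by a $k$-voter, let $M\subseteq\A$, and let $B\subset\R^M$ be a box. If $B_J\cap K_J\ne\emptyset$ for all groups $J\subseteq M$, then $B\cap K_M\neq\emptyset$. In particular, $K_M$ is the set of locally admissible points of $\R^M$.
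\end{lemma}

\begin{proof}
We show by induction on $q$ that any $q$ of the bounds defining $B$ hold at some point of $K$. For $q\le k$, this follows from the hypothesis. For $q>k$, number the bounds from $0$ to $q-1$. For $l=0,\ldots,k$, choose $y^l\in K$ satisfying all of them except possibly the $l$-th. Each bound is violated by at most one of these $k+1$ points, so it holds at their vote, which lies in $K$. The last claim is the case where $B$ is a point.
\end{proof}

This extends the product formula of~\cite{Source} to coupled sets, convex or not.

\begin{proposition}\label{prop:cone}
Let $K\neq\emptyset$ be closed and preserved by a $k$-voter, and let $K_J$ be tangentially Lebesgue-dense for every group $J$. Then, for all $p\in K$,
\begin{equation}\label{eq:cone}
T_K(p)=\{v: v_J\in T_{K_J}(p_J)\text{ for all groups }J\}.
\end{equation}
Moreover, $K$ is forward invariant for~\eqref{eq:net} if and only if it passes the local test.
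\end{proposition}

\begin{proof}
The inclusion $\subseteq$ follows by projection. Let $v$ belong to the right-hand side and let $\varepsilon>0$. As in~\cite{Source}, we use that finitely many sets of density one at $0^+$ have a common point $t\in(0,\varepsilon)$. For such a $t$, we have $\dist(p_J+tv_J,K_J)<\varepsilon t$ for all groups $J$. Lemma~\ref{lem:helly} then gives $\dist(p+tv,K)\le\varepsilon t$, which proves~\eqref{eq:cone}.

By~\eqref{eq:nagumo} and~\eqref{eq:cone}, invariance means that $F_J(z)\subseteq T_{K_J}(z_J)$ for all groups $J$ and all $z\in K_{\Nb(J)}$. By Lemma~\ref{lem:helly}, these points $z$ are the locally admissible ones.
\end{proof}

For convex libraries, Lemma~\ref{lem:helly} has a converse. We say that $\Gamma$ has \emph{property (P)} if, for every specification $K$ with nonempty interior and every $M\subseteq\A$, all locally admissible points of $\R^M$ lie in $\cl(K_M)$.

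\begin{proposition}\label{prop:conv}
A library with property (P) is preserved by a $k$-voter.
\end{proposition}

\begin{proof}
\textbf{Step 1: From points to bounds.}
Let $K$ be a specification with nonempty interior. Consider finitely many strict bounds, any $k$ or fewer of which hold at some point of $K$. We claim that they all hold at some point of $K$.

Otherwise, pass to a minimal subfamily that holds at no point of $K$. It has more than $k$ members. Any two of them are compatible, so together they define a nonempty product $O$ of open intervals. Since $O$ is disjoint from the convex set $K$, there is $\lambda\neq0$ with
\[
\sup_{p\in O}\lambda^\top p\le\inf_{y\in K}\lambda^\top y.
\]
The supremum is determined by one bound on each axis of $M:=\{a:\lambda_a\ne0\}$. These bounds alone exclude $K$, so by minimality they form the whole subfamily. Hence $|M|>k$. After reflecting and translating the axes, the bounds read $p_a<0$ for $a\in M$, with $\lambda_a>0$, and $\lambda^\top y\ge0$ on $K$.

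By minimality, for each $l\in M$ there is $y^l\in K$ with $y^l_a<0$ for all $a\in M\setminus\{l\}$. Choose $\varepsilon>0$ so that all these entries are below $-\varepsilon$, and set $z:=-\varepsilon\mathbf 1\in\R^M$. Since $\lambda_M^\top z<0$, we have $z\notin\cl(K_M)$.

Let $Y$ be the square matrix with columns $y^l_M-z$. Its off-diagonal entries are negative, and all entries of $\lambda_M^\top Y$ are positive. Therefore
\[
\operatorname{diag}(\lambda_M)\,Y=(\mathrm{Id}-P)\Delta,
\]
where $\Delta$ is a positive diagonal matrix and $P\ge0$ has column sums less than one. By the Neumann series, $Y^{-1}$ exists and has nonnegative entries.

Fix $l\in M$ and normalize $Y^{-1}e_l$ to have sum one. The convex combination of the points $(y^{l'})_{l'\in M}$ with these weights lies in $K$ and agrees with $z$ on $M\setminus\{l\}$. Every group in $M$ omits some $l$, so $z$ is locally admissible. This contradicts (P).

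\textbf{Step 2: Construction of the voter.}
We use the indicator construction of constraint satisfaction~\cite{FederVardi,Jeavons}. The set $\prod_\xi Q(\xi)$ of all $k$-voters is compact by Tychonoff's theorem. Each instance of~\eqref{eq:pres} defines a closed subset, since $g$ is continuous. It is thus enough to satisfy finitely many instances.

Create one subsystem for each tuple $\xi$ occurring in them. For $\eta>0$, let $K^\eta$ be the specification with one inequality
\[
g(p_{\xi_1},\ldots,p_{\xi_r})\le\max_l g(\xi^l_1,\ldots,\xi^l_r)+\eta
\]
per instance. The $k+1$ points $y^l:=(\xi^l)_\xi$ are interior to $K^\eta$. Consider the strict bounds obtained by moving each face of each $Q(\xi)$ outward by $\eta$. Each is violated by at most one $y^l$, so any $k$ of them hold at some $y^l$. By Step~1, some point of $K^\eta$ satisfies them all. As $\eta\to0$, a cluster point of these points gives values $\mu(\xi)\in Q(\xi)$ that satisfy the chosen instances.
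\end{proof}

The existence of a voter can be decided by hand for the usual constraints. The \emph{width} of a linear form is its number of nonzero coefficients.

\begin{proposition}\label{prop:lib}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If each $g\in\Gamma$ depends on at most two scalar coordinates, then the median preserves $\Gamma$.
\item Let $n=1$ and let $\Gamma$ be a finite set of linear forms of maximal width $r\ge3$. A voter preserving $\Gamma$ exists, for some $k$, if and only if there is a sign $\sigma$ with the following property: in each form of width at least two, either all nonzero coefficients have sign $\sigma$, or there are exactly two and they have opposite signs. One can then take $k=r$.
\item Let $\Gamma$ consist of the range function $\|p-p'\|$, for a norm on $\R^n$. A voter preserving $\Gamma$ exists, for some $k$, if and only if the norm is a weighted maximum norm.
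\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $y\in\R^2$ be the median of $y^0,y^1,y^2$, and let $\lambda$ be a subgradient of $g$ at $y$. For each $a\in\{1,2\}$, at least two indices $l$ satisfy $\lambda_a(y^l_a-y_a)\ge0$. Some $l$ works for both values of $a$, and then $g(y^l)\ge g(y)$.

(ii) Suppose the condition holds, say with $\sigma=+$. Let $\mu$ be the second smallest of $r+1$ numbers. At least $r$ inputs are no smaller than $\mu$, and at least two are no larger. For a form with positive coefficients, some index $l$ is therefore of the first kind for all its variables. For two coefficients of opposite signs, some $l$ is of the first kind for the positive one and of the second kind for the negative one. This gives~\eqref{eq:pres}, which is also clear for width at most one.

Conversely, suppose two linear inequalities share exactly one variable, with opposite signs. Projecting out that variable leaves a single inequality in all the others. If the condition fails, then $\Gamma$ contains a form of width at least three with mixed signs, or one such elimination produces one. Gluing copies of this form repeatedly yields a projection $K_M$ that is a half-space with more than $k$ nonzero coefficients. Every point of $\R^M$ is then locally admissible, so Lemma~\ref{lem:helly} excludes a $k$-voter.

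(iii) A weighted maximum norm is preserved by the median, by (i) applied to each coordinate. Conversely, suppose the set of $k$-voters preserving $\Gamma$ is nonempty. It is convex and compact in the product topology. Translating all inputs by $c\in\R^n$ and the output by $-c$ defines commuting continuous affine maps of this set into itself. By the Markov--Kakutani theorem, some such voter $\mu$ commutes with translations. Thus, for all $c$,
\[
\|\mu(\xi)-\mu(\zeta)+c\|\le\max_l\|\xi^l-\zeta^l+c\|.
\]
Let $\nu$ be the gradient of the norm at a point $z$ of differentiability. Taking $c=Rz$, subtracting $R\|z\|$ and letting $R\to\infty$, we get
\[
\nu^\top\big(\mu(\xi)-\mu(\zeta)\big)\le\max_l\nu^\top(\xi^l-\zeta^l).
\]
Hence $\nu^\top\mu(\xi)$ depends only on $(\nu^\top\xi^l)_l$.

These gradients span $\R^n$, and $\|w\|=\sup_\nu\nu^\top w$. If the norm is not a weighted maximum norm, some gradient is not parallel to an axis. Complete it to a basis $\nu_1,\ldots,\nu_n$ of gradients. Some $e_a$ has at least two nonzero coefficients in this basis. After reordering and rescaling the basis, its first two coefficients equal one.

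Let $w_1,\ldots,w_n$ be the dual basis. For $s,s'\in\R^{k+1}$, take $\xi^l=s_lw_1+s'_lw_2$. Then $\mu(\xi)=G_1(s)w_1+G_2(s')w_2$ for some functions $G_1,G_2$. If $s+s'$ has at most one nonzero entry, the $a$-th side of $Q(\xi)$ is $\{0\}$, so $G_1(s)+G_2(s')=0$. Thus $G_1(\tilde s)=-G_2(-s)=G_1(s)$ whenever $\tilde s$ and $s$ differ in one entry. So $G_1$ is constant, contradicting $G_1(0)=0$ and $G_1(\mathbf 1)=1$.
\end{proof}

\section{Compositional invariance}\label{sec:comp}

\subsection{The equivalence}

Lemma~\ref{lem:helly} merges the safe motions of the groups at each fixed time, but the merged points need not form a trajectory. The next lemma repairs this at a cost independent of the dimension. Its proof uses the convex hull property of quadratic splines~\cite{deBoor} on a geometric time grid.

\begin{lemma}\label{lem:spline}
Let $K$ be convex. Suppose that for every $t\ge0$ there is $q(t)\in K$ with
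\begin{equation}\label{eq:ball}
|q(t)-p-tv|\le\alpha t^2/2.
\end{equation}
Then $(p,v)\in V_2(K,3\alpha)$.
\end{lemma}

\begin{proof}
Let $\tau_j:=5^j$ for $j\in\mathbb Z$, and let $\ell:(0,\infty)\to K$ be the piecewise affine interpolant of the points $q(\tau_j)$. By~\eqref{eq:ball}, its slope $s_j$ on $[\tau_j,\tau_{j+1}]$ satisfies
\begin{equation}\label{eq:slope}
|s_j-v|\le\frac{(1+25)\tau_j^2/2}{4\tau_j}\,\alpha=\frac{13}{4}\tau_j\alpha.
\end{equation}
The intervals $[\tau_j/3,5\tau_j/3]$ tile $(0,\infty)$, and each contains a single breakpoint of $\ell$, its midpoint $\tau_j$. On this interval, write $t=(1+4\theta)\tau_j/3$ with $\theta\in[0,1]$, and set
\[
y(t):=(1-\theta)^2\ell(\tfrac{\tau_j}3)+2\theta(1-\theta)\ell(\tau_j)+\theta^2\ell(\tfrac{5\tau_j}3).
\]
By convexity, $y(t)\in K$. At both endpoints, $y$ has the same value and slope as $\ell$, so $y$ is $C^1$. On the interval, its second derivative is constant and satisfies
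\[
|\ddot y|=\frac{|s_j-s_{j-1}|}{4\tau_j/3}\le\frac34\cdot\frac{13}4\cdot\frac65\,\alpha=\frac{117}{40}\,\alpha\le3\alpha.
\]
Finally, \eqref{eq:ball} and~\eqref{eq:slope} give $y(t)\to p=q(0)\in K$ and $\dot y(t)\to v$ as $t\to0^+$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a library of convex functions and let $k\ge2$. The following statements are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item For every specification $K$ there is $C<\infty$ such that, for every $\alpha\in\R^\A_{>0}$, some $k$-local set $S$ satisfies
\[
V_2(K,\alpha)\subseteq S\subseteq V_2(K,C\alpha).
\]
\item For every specification $K$ and every $\alpha\in\R^\A_{>0}$,
\[
V_2(K,\alpha)\subseteq L_2^k(K,\alpha)\subseteq V_2(K,3\alpha).
\]
\item For every specification $K$ and every network~\eqref{eq:net}, $K$ is forward invariant if and only if it passes the local test.
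\item $\Gamma$ is preserved by a $k$-voter.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: (d) $\Rightarrow$ (b) $\Rightarrow$ (a).}
Let $(p,v)\in L_2^k(K,\alpha)$ and $t\ge0$. Let $B$ be the box with center $p+tv$ and half-widths $\alpha t^2/2$. For each group $J$, the position at time $t$ of a safe trajectory of that group lies in $B_J\cap K_J$. Lemma~\ref{lem:helly} provides $q(t)\in B\cap K$, and Lemma~\ref{lem:spline} gives (b). Since $L_2^k(K,\alpha)$ is $k$-local, (b) implies (a).

\medskip\noindent
\textbf{Step 2: (d) $\Rightarrow$ (c).}
Specifications are closed and their projections are convex, so Proposition~\ref{prop:cone} applies.

\medskip
In the remaining steps we assume that (d) fails. By Proposition~\ref{prop:conv}, there are a specification $K$, a point $p^\circ\in\intt(K)$, a set $M\subseteq\A$ and a locally admissible $z\in\R^M\setminus\cl(K_M)$.

\medskip\noindent
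\textbf{Step 3: (a) fails.}
Suppose (a) holds for $K$ with constant $C$. For each group $J\subseteq M$, fix $y^J\in K$ agreeing with $z$ on $J$, and put $y^\emptyset:=p^\circ$. Define
\[
w:=z-p^\circ_M,\qquad z(s):=p^\circ_M+sw,
\]
and $s_*:=\sup\{s\ge0:z(s)\in K_M\}\in(0,1)$. There is $\nu\ne0$ with $\nu^\top y\le\nu^\top z(s_*)$ for all $y\in K_M$. As $p^\circ_M$ is interior to $K_M$, we have $\nu^\top w>0$. Choose $\bar\alpha>0$ such that $|y^J_M-z(s)|\le2\bar\alpha\mathbf 1$ for all the points $y^J$ and all $s\in[0,1]$.

Fix $s\in(0,s_*)$. The point $z(s)$ lies strictly between $p^\circ_M$ and another point of $K_M$, so there is $p\in\intt(K)$ with $p_M=z(s)$. Define $v$ by $v_M:=z-p_M=(1-s)w$ and $v_a:=0$ for $a\notin M$. We construct, for each group $J$, a trajectory in $K$ whose initial state agrees with $(p,v)$ on $J$.

Let $y:=y^{J\cap M}$. Let $\theta(t):=t-t^2/4$ on $[0,2]$ and $\theta(t):=1$ afterwards. The curve $p+\theta(t)(y-p)$ stays in $K$. Its acceleration is bounded by $\bar\alpha$ on the axes of $M$, and its initial velocity $y-p$ agrees with $v$ on $J\cap M$.

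To correct the remaining axes, take a smooth $\varphi$ with $\varphi(0)=0$, $\dot\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. On each axis $a\notin M$, subtract $\delta\varphi(t/\delta)(y_a-p_a)$ from the curve. Since $p$ is interior, the result stays in $K$ for small $\delta>0$. It has bounded acceleration and the required initial state on $J$.

Set $\alpha_a:=\bar\alpha$ on $M$, and take $\alpha_a$ large enough outside $M$ for these finitely many trajectories to be admissible. Then $(p,v)$ lies in every $k$-local set containing $V_2(K,\alpha)$, hence in $V_2(K,C\alpha)$. Applying $\nu$ to the $M$-component of a safe trajectory gives, for all $t>0$,
\[
\big(s-s_*+t(1-s)\big)\,\nu^\top w\le C\bar\alpha\|\nu\|_1t^2/2.
\]
The right-hand side does not depend on $s$. Let $s\to s_*$, divide by $t$ and let $t\to0^+$. This gives $(1-s_*)\nu^\top w\le0$, a contradiction.

\medskip\noindent
\textbf{Step 4: (c) fails.}
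Suppose (c) holds. Since $K\neq\R^\A$, it is not invariant under some constant field $e=\pm e_a$. View this field as a network in which each subsystem reads only its own axes. By (c), the local test fails, so there are a group $J$ and a point $y\in K$ with $e_J\notin T_{K_J}(y_J)$. Necessarily $a\in J$.

Consider now the specification $K\times K$ on $2N$ subsystems, with variables $(p,p')$ and dynamics
\[
\dot p=0,\qquad \dot p'=\dist(p_M,K_M)\,e.
\]
Here the owner of $a$ in the second copy also reads the axes $M$ of the first copy. The field is Lipschitz and vanishes on $K\times K$, so this set is forward invariant.

Take the group $J$ in the second copy. The point equal to $z$ on $M$ and to $y$ on the other axes of $\Nb(J)$ is locally admissible. At this point, the velocity of $J$ is a positive multiple of $e_J$. The local test therefore fails, which contradicts (c).
\end{proof}

Statement (a) allows any $k$-local set, and a factor that depends on the specification. Statement (b) prescribes both the set and the factor. For a given library and a given $k$, the best factor is thus either at most $3$ or infinite. Note that Step~3 uses limits of very different sizes on different axes. We do not claim that a voter is necessary when all limits are equal.

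\begin{remark}
Bounded nonlinear couplings can be absorbed in the limits. Let $\ddot p=h(p,\dot p)+u$, with $h$ locally Lipschitz and $|h|\le\beta$, and let $V^h$ denote the maximal controlled invariant set of this system. Treating $h+u$ as the input, (b) gives
\[
V^h(K,\alpha)\subseteq L_2^k(K,\alpha+\beta)\subseteq V^h(K,3\alpha+4\beta).
\]
\end{remark}

\subsection{An exact formula for spacing constraints}

Let $n=1$, and let $K\ne\emptyset$ be defined by constraints $p_i-p_j\le b_{ij}$ along the edges of any directed graph. Set
\[
D_{ij}:=\sup_{p\in K}\,(p_i-p_j)\in\R\cup\{+\infty\}.
\]
These numbers are shortest-path distances~\cite{Dechter}. They satisfy $D_{ii}=0$ and $D_{il}\le D_{ij}+D_{jl}$. For the pair $\{i,j\}$, the difference $p_i-p_j$ is a double integrator with limit $\alpha_i+\alpha_j$, confined to $[-D_{ji},D_{ij}]$. Hence $L_2^2(K,\alpha)$ is given by the braking conditions
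\begin{equation}\label{eq:pair}
p_i-p_j+\frac{\big((v_i-v_j)^+\big)^2}{2(\alpha_i+\alpha_j)}\le D_{ij}\quad\text{for all }i,j.
\end{equation}

\begin{theorem}\label{thm:exact}
For spacing constraints and identical limits $\alpha=\bar\alpha\mathbf 1$, the maximal controlled invariant set $V_2(K,\alpha)$ is exactly the set defined by~\eqref{eq:pair}.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. We use a one-dimensional form of Ilmanen's insertion argument (see~\cite{Bernard}), performed in an order-preserving way. Condition~\eqref{eq:pair} says that, for all $i$ and all $t\ge0$,
\[
p_i+tv_i\le\varphi_i(t):=\min_j\big(p_j+tv_j+\bar\alpha t^2+D_{ij}\big).
\]
Let $\psi_i$ be the largest convex minorant of $\varphi_i$ on $[0,\infty)$. Then
\begin{equation}\label{eq:sand}
p_i+tv_i\le\psi_i(t)\le p_i+tv_i+\bar\alpha t^2.
\end{equation}
The triangle inequality gives $\varphi_i\le\varphi_j+D_{ij}$, and hence $\psi_i\le\psi_j+D_{ij}$. So $y_i(t):=\psi_i(t)-\bar\alpha t^2/2$ defines a curve in $K$. By~\eqref{eq:sand}, it starts at $p$ with velocity $v$.

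Let $t>0$. If $\psi_i(t)<\varphi_i(t)$, then $\psi_i$ is affine near $t$. Otherwise, it is touched from above at $t$ by a parabola with second derivative $2\bar\alpha$. In both cases, the continuous function $\psi_i(t)-\bar\alpha t^2$ has a local supporting line from above at $t$. It is therefore concave. Since $\psi_i$ is convex, $\dot\psi_i$ is Lipschitz with $0\le\ddot\psi_i\le2\bar\alpha$ almost everywhere. Thus $|\ddot y_i|\le\bar\alpha$.
\end{proof}

With unequal limits, the factor in Theorem~\ref{thm:main}(b) cannot be replaced by one.

\begin{example}
Take $K=\{p_1\le p_2\le p_3\}$, $\alpha=(3,1,3)$, $p=(0,\frac{25}8,\frac{26}8)$ and $v=(6,1,0)$. Then~\eqref{eq:pair} holds, with equality for $(i,j)=(1,2)$ and $(2,3)$. The first equality forces $u_2=1$ almost everywhere on $[0,\frac54]$, and the second forces $u_2=-1$ almost everywhere on $[0,\frac14]$. Hence $(p,v)\notin V_2(K,\alpha)$.
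\end{example}

\subsection{Failure beyond second order}

Lemma~\ref{lem:spline} relies on the fact that free motions are affine, so that convex averaging reproduces them. For $m\ge3$, free motions include parabolas. The next result shows that no other construction can help, even for identical subsystems and constraints preserved by the median.

\begin{theorem}\label{thm:third}
Let $n=1$, $m\ge3$, $2\le k\le N$ and $K=\{p_1\le\cdots\le p_N\}$. If a $k$-local set $S$ satisfies $V_m(K,\mathbf 1)\subseteq S\subseteq V_m(K,C\mathbf 1)$, then
\[
C\ge\frac{N-1}{k-1}.
\]
For $k=2$, the value $C=N-1$ is attained by $S=L_m^2(K,\mathbf 1)$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\frac12)$ and distinct times $t_1,\ldots,t_{N-1}$ in $[1-\delta,1]$. Set
\[
\kappa:=\frac{2(1-2\delta)^m}{(k-1)\,m!},\qquad \gamma_i(t):=R(t-t_i)^2-\kappa.
\]
Take $R$ so large that each $\gamma_i$ is nonnegative on $[0,1-2\delta]$, and each sum of two or more distinct $\gamma_i$ is nonnegative everywhere. The polynomials $P_i:=\sum_{l<i}\gamma_l$ then satisfy
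\begin{equation}\label{eq:gap}
P_j(t)-P_i(t)+\frac{2t^m}{(k-1)\,m!}\ge0,\qquad i<j,\ t\ge0.
\end{equation}
They have degree at most $2\le m-1$, so they are the free motions from some initial state $x$.

Given a group $\{j_1<\cdots<j_q\}$, apply to subsystem $j_l$ the constant input $2(l-1)/(k-1)-1\in[-1,1]$. By~\eqref{eq:gap}, these $q$ trajectories remain ordered. Let every other subsystem copy the trajectory of the nearest group member with a smaller index, or of $j_1$ if there is none. This gives a state in $V_m(K,\mathbf 1)$ that agrees with $x$ on the group. Hence $x\in S\subseteq V_m(K,C\mathbf 1)$.

Let $p(\cdot)$ be a safe trajectory from $x$ with limit $C$, and put $r_i:=p_i-P_i$. Then $|r_i(1)|\le C/m!$, and $|\dot r_i|\le C$ on $[0,1]$. Safety at time $t_i$ requires $r_{i+1}(t_i)-r_i(t_i)\ge\kappa$, so
\[
r_{i+1}(1)-r_i(1)\ge\kappa-2C\delta.
\]
Summing over $i$ gives $2C/m!\ge(N-1)(\kappa-2C\delta)$. Letting $\delta\to0$ proves the bound.

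Finally, let $x\in L_m^2(K,\mathbf 1)$ have free motions $P_i$. Safety of the pair $\{i,i+1\}$ implies $P_{i+1}(t)-P_i(t)+2t^m/m!\ge0$ for all $t\ge0$. The constant inputs $u_i=2i-N-1$ therefore keep the whole chain ordered, and $|u_i|\le N-1$.
\end{proof}

\section{Numerical Example}\label{sec:example}

\subsection{System model}

Consider $N=100$ vehicles on a lane, numbered from rear to front, with $\ddot p_i=u_i$, $|u_i|\le\alpha_i$ and no speed limits. Every gap $p_{i+1}-p_i$ must remain in $[10,50]$~m. Then $D_{ij}=-10(j-i)$ for $i<j$, and $D_{ij}=50(i-j)$ for $i>j$. The state space has dimension $200$.

\subsection{The maximal controlled invariant set}

Let $\alpha_i=2$~m/s$^2$ for all $i$. By Theorem~\ref{thm:exact}, the maximal controlled invariant set is given by the $9900$ inequalities~\eqref{eq:pair} with $i\neq j$. Suppose that all gaps equal $10+d$ meters and that $v_i=30-0.2(i-1)$~m/s. For $i<j$, condition~\eqref{eq:pair} reads $d\ge0.005(j-i)$. Safety can therefore be enforced exactly when $0.495\le d\le40$. Checking adjacent vehicles alone would accept $d=0.005$, so the implied constraints between distant vehicles are needed.

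For unequal limits, Theorem~\ref{thm:main} gives a two-sided test. A state that violates~\eqref{eq:pair} is unsafe under every input. A state that satisfies~\eqref{eq:pair} with $\alpha/3$ in place of $\alpha$ is safe. In the latter case, an admissible maneuver is obtained by applying Lemma~\ref{lem:spline} to
\[
q_i(t)=\min_j\big(p_j+tv_j+\alpha_jt^2/6+D_{ij}\big).
\]

\begin{remark}
The verification result also applies to the DC microgrid of~\cite{Source} when line current limits are added to the voltage bands. Each such limit bounds a difference of two voltages, so the safe set need not be a product. It is preserved by the median, and the local test on pairs is therefore necessary and sufficient. In general there are $O((nN)^k)$ groups, and their projections $K_J$ must be computed once from the specification.
\end{remark}

\section{Conclusion}

For libraries of convex constraints with adjustable thresholds, a voter is necessary and sufficient for exact verification of invariance by tangent cone tests on small groups. It is also necessary and sufficient for a description by small groups of the maximal controlled invariant set of double integrators, up to a factor that is uniform in the per-axis input limits. That factor is then at most $3$, and it equals $1$ for identical subsystems under spacing constraints. From order three on, it grows at least linearly in the size of an ordered chain.

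Two questions remain open. The first is to find the best constant in Theorem~\ref{thm:main}(b), which lies between $1$ and $117/40$. The second is to characterize the libraries that are compositional when all input limits are equal.

\end{document}
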